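# A SHORT PROOF OF GEOMETRIC CONVERGENCE OF THE EM ALGORITHM IN SUBGROUP-EFFECTS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhou, Sun, Fu and Song (2022) asserts that their EM algorithm, started from a consistent estimator, approaches a root-$n$ neighborhood of the true parameter geometrically fast. We give a short proof based on one expansion of the update and the parallelogram law. We assume a known number of subgroups, positive variances, finite nonsingular second moments of the covariates and nonsingular Fisher information. The last condition is necessary, and it follows from identifiability when the mixture components are distinct. The error bound holds at every iteration in an explicit weighted norm, and after a fixed number of iterations in the Euclidean norm. The Euclidean bound was originally stated from the first iteration on. We prove that form under a necessary and sufficient condition, and give an example in which it fails. Asymptotic normality comes from the same argument.

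*Key words and phrases.* EM algorithm, Jacobi iteration, missing information, mixture of experts, subgroup analysis.

## 1. Introduction

Suppose that a trial records an outcome $y$, a treatment $x$ and covariate vectors $z_0,z_1,z_2$ on each of $n$ independent and identically distributed subjects. In the subgroup-effects model of Zhou et al. (2022), a subject has a latent label $\delta\in\{1,\dots,K\}$, which follows a multinomial logistic model in $z_2$, and

$$y=x(z_1^T\zeta_{1\delta}+a)+z_0^T\alpha+\varepsilon. \tag{1.1}$$

Given the covariates and the label, $a\sim N(0,\sigma_\delta^2)$ and $\varepsilon\sim N(0,\sigma_\varepsilon^2)$ are independent. The parameter $\Theta$, with true value $\Theta^*$, is estimated by refining an initial value $\Theta^{(0)}$ with an EM algorithm. The central guarantee for this procedure, Theorem 2 of that paper, states that for some $\kappa<1$ and every consistent initial value,

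$$\|\Theta^{(t)}-\Theta^*\|_2\le\kappa^t\|\Theta^{(0)}-\Theta^*\|_2+c_5n^{-1/2},\qquad t=1,2,\dots. \tag{1.2}$$

Two routes to such bounds are well established. The classical one constructs a consistent root of the likelihood equations and differentiates the EM map at that root (Dempster, Laird and Rubin (1977), Peters and Walker (1978), Redner and Walker (1984)). To admit every consistent initial value, one must also control the region of contraction as $n$ grows; see Dominitz and Sherman (2005). The second route proves that a population EM map contracts, and then bounds its uniform distance from the sample map by empirical process methods (Balakrishnan, Wainwright and Yu (2017), Mallik (2026)). For mixtures of experts, Jordan and Xu (1995) and Fruytier, Mokhtari and Sanghavi (2024) obtain linear rates under local convexity assumptions. The original proof of (1.2) is in a supplement that we have not seen, so our comparison is with these methods.

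This paper makes three contributions. (i) We prove geometric convergence without constructing a likelihood root or a population map, and without differentiating the EM map or bounding an empirical process. The iterates are instead compared with an explicit random point, and the ordinary law of large numbers and central limit theorem suffice. (ii) The same inequality gives asymptotic normality, and the restriction placed by Zhou et al. (2022) on the overlap of $z_0$ and $z_1$ is not needed. (iii) We show that (1.2) can fail at $t=1$ under the original conditions. Given positive variances and finite nonsingular second moments, our theorem yields (1.2) in every case in which it is true.

The ingredients have earlier sources. Writing an EM step as a preconditioned score follows Jordan and Xu (1995). The comparison of observed and complete information is the missing information principle (Dempster, Laird and Rubin (1977)). The sign change in Lemma 1 is the classical symmetry of two-block Jacobi iterations (Young (1954)). Weighted norms for EM appear in Redner and Walker (1984) and Hero and Fessler (1995). The centering point comes from Le Cam's theory of one-step estimators (van der Vaart (1998), Section 5.7).

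Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, Section 5 gives the example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Formulation

**2.1. Subgroup-effects model.** The number $K$ is fixed and known. Put $Z=xz_1$ and $w=(Z,z_0,z_2)$. Since $z_1$ contains an intercept, $x$ is a coordinate of $w$. The parameter is

$$\Theta=(\zeta_{11},\dots,\zeta_{1K},\ \alpha,\ \sigma_1^2,\dots,\sigma_K^2,\ \sigma_\varepsilon^2,\ \zeta_2),$$

and $\pi_k=P(\delta=k\mid w)$ is proportional to $\exp(z_2^T\zeta_{2k})$, with $\zeta_{2K}=0$. Write

$$\mu_k=Z^T\zeta_{1k}+z_0^T\alpha,\qquad s_k=x^2\sigma_k^2+\sigma_\varepsilon^2,\qquad r_k=y-\mu_k,$$

and let $\phi_k$ be the $N(\mu_k,s_k)$ density. The density of $y$ given $w$ is $\ell=\sum_k\pi_k\phi_k$, and the posterior membership probabilities are $\gamma_k=\pi_k\phi_k/\ell$.

**2.2. Scores and information.** Let $1_k$ indicate the event $\delta=k$, and put $e=r_\delta-xa$. The score $U(\Theta)$ of the complete data $(y,a,\delta)$ has blocks

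$$\frac{1_k\,eZ}{\sigma_\varepsilon^2},\qquad \frac{ez_0}{\sigma_\varepsilon^2},\qquad \frac{1_k(a^2-\sigma_k^2)}{2\sigma_k^4},\qquad \frac{e^2-\sigma_\varepsilon^2}{2\sigma_\varepsilon^4},\qquad \big((1_k-\pi_k)z_2\big)_{k<K}. \tag{2.1}$$

By Fisher's identity, the observed score $S=\nabla\log\ell$ satisfies

$$S(\Theta)=E_\Theta\{U(\Theta)\mid y,w\}. \tag{2.2}$$

We write $E$ for expectation under $\Theta^*$ and $P_n$ for the sample average. Set $S_n=P_nS(\Theta^*)$ and $\mathcal I=E\,S(\Theta^*)S(\Theta^*)^T$.

## 3. Implementation

At the current value $\Theta$, abbreviate the E-step by $\langle f\rangle=P_nE_\Theta(f\mid y,w)$. The next value $\Theta^+$ is given by

$$\begin{gathered}
\zeta_{1k}^+=\zeta_{1k}+\langle1_kZZ^T\rangle^{-1}\langle1_keZ\rangle,\qquad
\alpha^+=\alpha+\langle z_0z_0^T\rangle^{-1}\langle ez_0\rangle,\\
(\sigma_k^2)^+=\frac{\langle1_ka^2\rangle}{\langle1_k\rangle},\qquad
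(\sigma_\varepsilon^2)^+=\langle e^2\rangle,\qquad
\zeta_2^+=\arg\max_\zeta\sum_k\langle1_k\log\pi_k(\zeta)\rangle.
\end{gathered} \tag{3.1}$$

These are the updates in Section 3.1 of Zhou et al. (2022), where the posterior mean and variance of $a$ in subgroup $k$ appear as $A_{ik}^{-1}B_{ik}$ and $A_{ik}^{-1}$. Each of $\zeta_1$ and $\alpha$ is updated using the old value of the other, so (3.1) is a Jacobi step rather than a joint maximization.

The logistic objective in (3.1) is concave. Its Hessian is $-P_nG(\zeta)$, where

$$G=\{\operatorname{diag}(\pi)-\pi\pi^T\}\otimes z_2z_2^T,\qquad \pi=(\pi_1,\dots,\pi_{K-1})^T.$$

Its gradient is the last block of $P_nS(\Theta)$ at $\zeta_2$, and zero at $\zeta_2^+$. Comparing (3.1) with (2.1) and (2.2) therefore gives, whenever the update exists, the exact identity

$$D_n(\Theta)(\Theta^+-\Theta)=P_nS(\Theta). \tag{3.2}$$

Here $D_n(\Theta)$ is block diagonal, with blocks

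$$\frac{\langle1_kZZ^T\rangle}{\sigma_\varepsilon^2},\quad \frac{\langle z_0z_0^T\rangle}{\sigma_\varepsilon^2},\quad \frac{\langle1_k\rangle}{2\sigma_k^4},\quad \frac1{2\sigma_\varepsilon^4},\quad \int_0^1P_nG\big(\zeta_2+b(\zeta_2^+-\zeta_2)\big)\,db.$$

Let $D$ be the block diagonal matrix whose blocks, evaluated at $\Theta^*$, are

$$\frac{E\pi_kZZ^T}{\sigma_\varepsilon^2},\quad \frac{Ez_0z_0^T}{\sigma_\varepsilon^2},\quad \frac{E\pi_k}{2\sigma_k^4},\quad \frac1{2\sigma_\varepsilon^4},\quad EG.$$

These are the diagonal blocks of $E\,U(\Theta^*)U(\Theta^*)^T$.

## 4. Theoretical guarantees

We use two conditions.

**(A1)** The true variances $\sigma_1^2,\dots,\sigma_K^2,\sigma_\varepsilon^2$ are positive, and $EZZ^T$, $Ez_0z_0^T$ and $Ez_2z_2^T$ are finite and nonsingular.

**(A2)** The matrix $\mathcal I$ is positive definite.

Condition (A1) is left implicit in the original formulation. It ensures that the complete-data density exists and that $D$ is finite and positive definite. Condition (A2) is contained in condition (C5) of Zhou et al. (2022). Their Theorem 2 lists only (C1)–(C4), but their Section 2.1 assumes an identifiable model with distinct components. Read as follows, that assumption already gives (A2).

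**PROPOSITION 1.** *Assume (A1). Suppose that no other parameter near $\Theta^*$ gives the same distribution, and that the $K$ true pairs $(\mu_k,s_k)$ are distinct for almost every $w$ with $x\ne0$. Then (A2) holds.*

Put $\|v\|_D=(v^TDv)^{1/2}$ and $M=\mathrm{Id}-D^{-1}\mathcal I$, and let $\lambda$ be the smallest eigenvalue of $D^{-1}\mathcal I$. Matrices carry the operator norm induced by the vector norm in use.

**THEOREM 1.** *Assume (A1) and (A2), and let $\Theta^{(0)}\to\Theta^*$ in probability. The initial value may depend on the data.*

*(a) We have $\|M\|_D=1-\lambda<1$.*

*(b) Take any norm and any $\kappa$ with $\|M\|<\kappa<1$. With probability tending to one, all iterates exist and*

$$\|\Theta^{(t)}-\Theta^*\|\le\kappa^t\|\Theta^{(0)}-\Theta^*\|+C_nn^{-1/2} \tag{4.1}$$

*simultaneously for all $t\ge0$, where $C_n=1+2\sqrt n\,\|\mathcal I^{-1}S_n\|=O_p(1)$.*

*(c) For every $\kappa\in(1-\lambda,1)$ there are constants $L$ and $t_0$, depending only on $D$, $\lambda$ and $\kappa$, with the following property. With probability tending to one and some $C_n=O_p(1)$, inequality (4.1) holds in the Euclidean norm for all $t\ge t_0$. It holds for all $t\ge0$ if $\kappa^t$ is replaced by $L\kappa^t$.*

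**COROLLARY 1.** *Under the conditions of Theorem 1, fix $\kappa\in(1-\lambda,1)$. Let $\hat\Theta$ be a limit point of the iterates, or an iterate with a possibly random index $t\ge\log n/\{2\log(1/\kappa)\}$. Then*

$$\sqrt n(\hat\Theta-\Theta^*)\xrightarrow{d}N(0,\mathcal I^{-1}).$$

Since $C_n=O_p(1)$, it may be replaced by a constant at any fixed confidence level. This is how we read $c_5$ in (1.2). By Corollary 1, no constant works with probability tending to one. The other qualifications in Theorem 1 are also unavoidable.

**PROPOSITION 2.** *Assume (A1). Then (1.2) holds with some $\kappa<1$ for every consistent initial value if and only if $\|M\|_2<1$. If (A2) fails, then (4.1) cannot hold for all $t$ and all consistent initial values with $\kappa<1$ and $C_n=O_p(1)$, in any norm, even with a constant factor before $\kappa^t$.*

Theorem 1 of Zhou et al. (2022) concerns their clustering stage, which produces $\Theta^{(0)}$. We neither use nor reprove it. Whenever that stage returns a consistent value, their Corollary 1, in the corrected form above, and their Theorem 3 follow from our results.

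## 5. Application to a two-arm trial

Take $K=2$, $z_0=z_1=z_2=1$ and $x\sim\mathrm{Bernoulli}(1/2)$. For $c>0$, let the true values be

$$\alpha=\zeta_{11}=c,\qquad \zeta_{12}=-c,\qquad \sigma_1^2=\sigma_2^2=\sigma_\varepsilon^2=c^2,\qquad \zeta_{21}=1.$$

Changing $c$ only changes the unit in which $y$ is measured.

All five conditions of Zhou et al. (2022) hold. The errors are independent, as (C1) requires. The overlap condition (C2) reads $1\le\sqrt2$. Condition (C3) holds because $0<\pi_2<\pi_1<1$. By Jensen's inequality, $\Theta^*$ maximizes the expected complete-data log-likelihood, which is (C4). Finally, the control arm identifies $\alpha$ and $\sigma_\varepsilon^2$, and the treated arm identifies the other parameters up to labels. Proposition 1 and continuity make the information positive definite near $\Theta^*$, which is (C5).

The scores for $\zeta_{11}$ and $\zeta_{21}$ are $x\gamma_1r_1/s_1$ and $\gamma_1-\pi_1$. In the treated arm $\gamma_1=(1+e^{-y/c})^{-1}$, so $\partial_y\gamma_1=\gamma_1\gamma_2/c$. Integration by parts gives

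$$\mathcal I_{\zeta_{11},\zeta_{21}}=\frac{\pi_1}2\int(-\partial_y\phi_1)(\gamma_1-\pi_1)\,dy=\frac{\pi_1m}{2c},\qquad m=\int\phi_1\gamma_1\gamma_2\,dy>0.$$

The number $m$ does not depend on $c$. The $\zeta_{11}$ block of $D$ is $\pi_1/(2c^2)$, so

$$M_{\zeta_{11},\zeta_{21}}=-cm.$$

For $c>1/m$ we have $\|M\|_2>1$, and (1.2) is false by Proposition 2. Theorem 1 applies for every $c$.

## 6. Discussion

The algorithm contracts because $0\prec\mathcal I\prec2D$. Only two groups of complete-data scores are correlated, those for $\zeta_1$ and for $\alpha$, and updating them in parallel costs at most a factor of two. This is why no bound on covariate overlap is needed. The weighted norm is unaffected by the units of measurement, whereas Section 5 shows that Euclidean contraction can depend on them. The results are local and asymptotic, with fixed dimensions, and they do not address how to find a consistent initial value.

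## APPENDIX: PROOFS

### A.1. Proof of Theorem 1 and Corollary 1

**LEMMA 1.** *Under (A1) and (A2), $\|M\|_D=1-\lambda<1$.*

*Proof.* Evaluate all scores at $\Theta^*$, where $e=\varepsilon$. Given $(w,\delta)$, the variables $1$, $\varepsilon$, $\varepsilon^2-\sigma_\varepsilon^2$ and $a^2-\sigma_\delta^2$ are orthogonal. Also, $1_j1_k=0$ for $j\ne k$. By (2.1), the only off-diagonal blocks of $EUU^T$ that can be nonzero therefore pair $\alpha$ with some $\zeta_{1k}$.

Let $v'$ be $v$ with the sign of its $\alpha$ block reversed. By (2.2), Jensen's inequality and cancellation of the cross terms,

$$v^T\mathcal Iv+v'^T\mathcal Iv'\le E(v^TU)^2+E(v'^TU)^2=2\|v\|_D^2.$$

Since $\|v'\|_D=\|v\|_D$, each term on the left is at least $\lambda\|v\|_D^2$. Hence the eigenvalues of $D^{-1}\mathcal I$ lie in $[\lambda,2-\lambda]$, and $\lambda>0$ is one of them. The claim follows because $M$ is self-adjoint in the $D$ inner product. ∎

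The next lemma uses a domination bound: under (A1), there is an integrable random variable $F$ such that, for all $h$ in a fixed neighborhood of zero,

$$\|S(\Theta^*+h)-S(\Theta^*)\|\le F\|h\|. \tag{A.1}$$

If $w$ has four moments this is immediate, because $\|\nabla S\|\le C(1+|y|+\|w\|)^4$ near $\Theta^*$. Section A.2 proves it with two moments.

**LEMMA 2.** *Assume (A1), and let $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$. With probability tending to one, $\Theta^+$ exists for all $\Theta=\Theta^*+h$ with $\|h\|\le\rho_n$. Uniformly in such $h$,*

$$\Theta^+-\Theta^*=Mh+D^{-1}S_n+o_p(1)\,(\|h\|+n^{-1/2}).$$

*Proof.* Suppose that $f(y,w;\Theta)$ is continuous in $\Theta$ and has an integrable bound near $\Theta^*$. Then

$$P_nf(\Theta)=Ef(\Theta^*)+o_p(1)\quad\text{uniformly on any ball shrinking to }\Theta^*. \tag{A.2}$$

Indeed, $E\sup\|f(\Theta)-f(\Theta^*)\|\to0$ by dominated convergence, so Markov's inequality reduces (A.2) to the law of large numbers at $\Theta^*$.

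Differentiating $\int\ell\,dy=1$ twice for fixed $w$, and then averaging over $w$, gives $ES(\Theta^*)=0$ and $E\nabla S(\Theta^*)=-\mathcal I$. The required integrability follows from (2.2) and (A.1). In particular, $S_n=O_p(n^{-1/2})$. Now apply (A.2) to

$$f=\|S(\Theta^*+h)-S(\Theta^*)-\nabla S(\Theta^*)h\|/\|h\|,$$

which is set to zero at $h=0$ and is bounded by $2F$. Together with the law of large numbers for $\nabla S(\Theta^*)$, this gives, uniformly,

$$P_nS(\Theta)=S_n-\mathcal Ih+o_p(1)\|h\|. \tag{A.3}$$

Consider next the logistic objective. By (A.3), its gradient at $\zeta_2$ is $O_p(\rho_n)$. By (A.2), its Hessian is $-EG+o_p(1)$ within distance $\sqrt{\rho_n}$ of $\zeta_2$. Moving exactly that distance thus changes the objective by at most $O_p(\rho_n^{3/2})-c_0\rho_n$, for a constant $c_0>0$, and this is negative with probability tending to one. By concavity, the maximizer then exists, is unique and lies within $\sqrt{\rho_n}$ of $\zeta_2$. All these estimates are uniform in $h$.

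Applying (A.2) to each block now gives $D_n(\Theta)=D+o_p(1)$ uniformly, so the remaining updates exist as well. Substituting this and (A.3) into (3.2) proves the lemma. ∎

*Proof of Theorem 1.* Part (a) is Lemma 1. For (b), center at

$$\bar\Theta=\Theta^*+\mathcal I^{-1}S_n.$$

Choose $\rho_n\to0$ so slowly that $\sqrt n\rho_n\to\infty$ and that, with probability tending to one, both $\Theta^{(0)}$ and $\Theta^*$ lie in the ball $B_n$ of radius $\rho_n$ about $\bar\Theta$. Since $D^{-1}=\mathcal I^{-1}-M\mathcal I^{-1}$, Lemma 2 with radius $2\rho_n$ becomes

$$\Theta^+-\bar\Theta=M(\Theta-\bar\Theta)+o_p(1)\,(\|\Theta-\bar\Theta\|+n^{-1/2}),\qquad\Theta\in B_n.$$

As $\|M\|<\kappa$, there is a nonnegative $\eta_n=o_p(1)$ such that, with probability tending to one,

$$\|\Theta^+-\bar\Theta\|\le\kappa\|\Theta-\bar\Theta\|+(1-\kappa)\eta_nn^{-1/2}\quad\text{for all }\Theta\in B_n.$$

With probability tending to one we also have $\eta_n\le1\le\sqrt n\rho_n$. The update then maps $B_n$ into itself, and induction gives

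$$\|\Theta^{(t)}-\bar\Theta\|\le\kappa^t\|\Theta^{(0)}-\bar\Theta\|+\eta_nn^{-1/2}\quad\text{for all }t\ge0. \tag{A.4}$$

Two uses of the triangle inequality turn (A.4) into (4.1).

For (c), apply (b) in the norm $\|\cdot\|_D$ with a rate $\kappa'\in(1-\lambda,\kappa)$. Passing to the Euclidean norm multiplies the first term by $L$, the square root of the condition number of $D$. Choose $t_0$ so that $L(\kappa'/\kappa)^{t_0}\le1$. ∎

*Proof of Corollary 1.* The condition on $t$ says that $\kappa^t\le n^{-1/2}$. In both cases, (A.4) in the norm $\|\cdot\|_D$ gives $\hat\Theta=\Theta^*+\mathcal I^{-1}S_n+o_p(n^{-1/2})$. Apply the central limit theorem to $S_n$. ∎

### A.2. Proof of the domination bound

Work in a fixed closed ball about $\Theta^*$ on which all variances are positive. Write $\lesssim$ for inequality up to a nonrandom constant. Put

$$W=1+\|w\|,\qquad u_k=r_k/\sqrt{s_k},\qquad g_k=\log(\pi_k\phi_k),\qquad R^2=1+u_\delta^2+\log(1/\pi_\delta).$$

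Every $s_k$ is comparable to $1+x^2$, and $\|\nabla s_k\|\lesssim s_k$. Hence

$$\|\nabla g_k\|\lesssim W(1+|u_k|)+u_k^2,\qquad \|\nabla^2g_k\|\lesssim W^2(1+u_k^2).$$

The inequality $\gamma_k\le\exp(g_k-g_\delta)$ gives $u_k^2\lesssim R^2+\log(1/\gamma_k)$. Since $p\log^2p\le1$ on $(0,1]$, it follows that $\sum_k\gamma_k|u_k|^j\lesssim R^j$ for $j=4$, and then for $1\le j\le4$ by Jensen's inequality. The identities

$$S=\sum_k\gamma_k\nabla g_k,\qquad \nabla S=\sum_k\gamma_k(\nabla^2g_k+\nabla g_k\nabla g_k^T)-SS^T$$

now yield

$$\|S\|\lesssim WR+R^2,\qquad \|\nabla S\|\lesssim W^2R^4. \tag{A.5}$$

Let $R_*$ be the value of $R$ at $\Theta^*$. Moving to $\Theta^*+h$ changes $r_\delta$ and $\log\pi_\delta$ by at most a constant times $W\|h\|$, so $R\lesssim R_*\max(1,W\|h\|)$. If $W\|h\|\le1$, integrate the second bound in (A.5) along the segment. If $W\|h\|>1$, apply the first bound at both endpoints, recalling that $\|h\|$ is bounded. In either case,

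$$\|S(\Theta^*+h)-S(\Theta^*)\|\lesssim W^2R_*^4\|h\|.$$

At $\Theta^*$, the variable $u_\delta$ is standard normal given $w$, and $E(\log^2\pi_\delta\mid w)=\sum_k\pi_k\log^2\pi_k\le K$. Thus $E(R_*^4\mid w)\lesssim1$, and $W^2R_*^4$ is integrable. ∎

### A.3. Proofs of the propositions

*Proof of Proposition 1.* Suppose that $v^T\mathcal Iv=0$, and let a dot denote the derivative at $\Theta^*$ in direction $v$. For almost every $w$ and, by continuity, every $y$,

$$0=\dot\ell=\sum_k\pi_k\phi_k\left\{\frac{\dot\pi_k}{\pi_k}+\dot\mu_k\frac{r_k}{s_k}+\dot s_k\frac{r_k^2-s_k}{2s_k^2}\right\}.$$

Distinct normal densities are linearly independent over polynomials in $y$, by the tail argument of Teicher (1963): among the terms with nonzero coefficients, the one with lexicographically largest $(s_k,\mu_k)$ dominates as $y\to\infty$. For $x\neq0$ we conclude that $\dot s_k=\dot\mu_k=\dot\pi_k=0$ for all $k$. For $x=0$, $\ell$ is a single normal density that does not involve the weights, and we get $\dot s_k=\dot\mu_k=0$.

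The functions $\mu_k$, $s_k$ and $\log(\pi_k/\pi_K)$ are linear in $\Theta$. Hence $\Theta^*+bv$ gives the same distribution as $\Theta^*$ for all small $b$, which forces $v=0$. ∎

*Proof of Proposition 2.* If $\|M\|_2<1$, then $\mathcal I=D(\mathrm{Id}-M)$ is nonsingular, and Theorem 1(b) gives (1.2).

For the other claims, start at $\Theta^{(0)}=\Theta^*+n^{-1/4}v$. Repeated use of Lemma 2 with $\rho_n=n^{-1/5}$ shows that, for each fixed $t$,

$$n^{1/4}(\Theta^{(t)}-\Theta^*)\to M^tv\quad\text{in probability}.$$

A bound of the form (4.1) with leading factor $L\kappa^t$ therefore forces $\|M^tv\|\le L\kappa^t\|v\|$. Taking $L=t=1$ shows that (1.2) requires $\|M\|_2<1$. If $\mathcal Iv=0$ for some $v\ne0$, then $M^tv=v$, and the bound fails as soon as $L\kappa^t<1$. ∎

## REFERENCES

BALAKRISHNAN, S., WAINWRIGHT, M. J. and YU, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* **45** 77–120.

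DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

DOMINITZ, J. and SHERMAN, R. P. (2005). Some convergence theory for iterative estimation procedures with an application to semiparametric estimation. *Econometric Theory* **21** 838–863.

FRUYTIER, Q., MOKHTARI, A. and SANGHAVI, S. (2024). Learning mixtures of experts with EM: A mirror descent perspective. Available at arXiv:2411.06056.

HERO, A. O. and FESSLER, J. A. (1995). Convergence in norm for alternating expectation-maximization (EM) type algorithms. *Statist. Sinica* **5** 41–54.

JORDAN, M. I. and XU, L. (1995). Convergence results for the EM approach to mixtures of experts architectures. *Neural Netw.* **8** 1409–1431.

MALLIK, K. (2026). Quotient EM under misspecification: Tight local rates and finite-sample bounds in general integral probability metrics. Available at arXiv:2601.01051.

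PETERS, B. C. and WALKER, H. F. (1978). An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions. *SIAM J. Appl. Math.* **35** 362–378.

REDNER, R. A. and WALKER, H. F. (1984). Mixture densities, maximum likelihood and the EM algorithm. *SIAM Rev.* **26** 195–239.

TEICHER, H. (1963). Identifiability of finite mixtures. *Ann. Math. Stat.* **34** 1265–1269.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.

YOUNG, D. (1954). Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* **76** 92–111.

ZHOU, L., SUN, S., FU, H. and SONG, P. X.-K. (2022). Subgroup-effects models for the analysis of personal treatment effects. *Ann. Appl. Stat.* **16** 80–103.
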